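\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[top=30truemm, bottom=30truemm, left=25truemm, right=25truemm]{geometry}
\usepackage[authoryear]{natbib}
\allowdisplaybreaks
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hf}{\widehat{f}}
\newcommand{\hq}{\widehat{q}_{S}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\AMISE}{\mathrm{AMISE}}
\newcommand{\MISE}{\mathrm{MISE}}

\begin{document}

\title{A Short Proof of the Error Bounds for Sparse Variable Sharpening in Kernel Density Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf ABSTRACT}\\
The sparse variable-sharpening estimator of Nishida (2026) multiplies a joint kernel density estimator for some variables by univariate estimators for the others. Its analysis is complicated by the fact that all the factors come from one sample. This study shows, by comparing two moment generating functions, that every mixed moment of the factors is within $O(1/N)$ of its value under independence. Nishida's bounds for the asymptotic mean integrated squared error, the mean and variance expansions on which they rest, and asymptotic normality then follow in a few lines each, under the original assumptions. A change of norm in the same argument extends the bounds to the exact mean integrated squared error.

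\section{Introduction}

Let $\X_{1},\ldots,\X_{N}$ be independent observations from a density $f$ on $\mathbb{R}^{d}$. For twice differentiable $f$, the usual kernel density estimator (KDE) has a squared error of order $N^{-4/(d+4)}$, which decreases slowly when $d$ is large. One remedy is to divide the variables into blocks and multiply the KDEs of the blocks.

Products of KDEs have been studied in several settings. \citet{Lepski} and \citet{Rebelles} select the blocks from the data and obtain oracle inequalities that adapt to the independence structure of $f$. \citet{Miroshnikov} expand the bias and variance of a product of KDEs computed from independent samples. \citet{Nishida} uses a single sample and does not assume that $f$ factorizes. For a nonempty set $S\subseteq\{1,\ldots,d\}$ with complement $\bar S$, the target and the sparse variable-sharpening (SVS) estimator of that paper are
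\[
q_{S}(\x)=f_{S}(\x_{S})\prod_{j\in\bar S}f_{j}(x_{j}),\qquad
\hq(\x)=\hf_{S}(\x_{S})\prod_{j\in\bar S}\hf_{j}(x_{j}),
\]
where $f_{S},f_{j}$ are marginal densities of $f$ and $\hf_{S},\hf_{j}$ are their KDEs. Its main result, Theorem~3, compares the asymptotic mean integrated squared error (AMISE) with $\cE(f,q_{S})=\int(q_{S}-f)^{2}d\x$. For optimized bandwidths and fixed $0<\varepsilon<1$, it gives
\[
\bigl|\AMISE-\cE(f,q_{S})\bigr|\le\varepsilon\,\cE(f,q_{S})+O\Bigl(N^{-\frac{4}{|S|+4}}+|\bar S|N^{-\frac45}\Bigr).
\]

Most of the work behind this result lies in finding the leading bias and variance of $\hq$, whose factors are dependent. For the mean, \citet{Nishida} splits a multiple sum over the observations according to whether any indices coincide. For the variance, that paper linearizes the product and bounds two families of covariances and a nonlinear remainder. The remainder is handled by an appeal to H\"older's inequality and standard moment bounds for KDEs, and is examined again for asymptotic normality.

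In this study, one lemma replaces all of these steps. An observation contributes $O(N^{-1})$ on average to each factor. The product of its contributions to two different factors is $O(N^{-2})$ on average, because the factors use different coordinates. Dependence therefore alters the moment generating function by $O(N^{-2})$ per observation, and by $O(N^{-1})$ in total. After this comparison, the moments of $\hq$ that we need are computed from the mean and variance of each factor.

Section~\ref{results} states the lemma, the four theorems of \citet{Nishida} with their original numbers, and an extension to the exact error. Section~\ref{discussion} relates the argument to earlier methods. The Appendix contains the proofs.

\section{Theoretical results}\label{results}

As in \citet{Nishida}, the dimension $d$, the set $S$ and the positive integer sharpening parameters $\tau_{j}$, $j\in S$, are fixed. The marginal factors use a univariate kernel $k$, and the joint factor uses the kernel
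\[
K_{S}(\bt)=\prod_{j\in S}\frac{K(t_{j})^{\tau_{j}}}{\int K(t)^{\tau_{j}}dt}
\]
built from a univariate kernel $K$. To treat all factors alike, let $\cP$ be the partition of $\{1,\ldots,d\}$ into $S$ and the singletons of $\bar S$, and put $K_{I}=k$ for these singletons. The indices $I,J$ run over $\cP$ unless stated otherwise, and we write $j$ for $\{j\}$. Given bandwidths $h_{I}$, we have
\[
Y_{iI}=\frac{1}{h_{I}^{|I|}}K_{I}\Bigl(\frac{\x_{I}-\X_{i,I}}{h_{I}}\Bigr),\qquad
\hf_{I}=\frac1N\sum_{i=1}^{N}Y_{iI},\qquad
\hq=\prod_{I}\hf_{I},\qquad q_{S}=\prod_{I}f_{I},
\]
where the arguments $\x_{I}$ and $\x$ are suppressed. We write $R(g)=\int g^{2}$ and
\[
W_{B}=\sum_{I}h_{I}^{4},\qquad W_{V}=\sum_{I}\frac{1}{Nh_{I}^{|I|}},\qquad W_{N}=W_{B}+W_{V}.
\]
The assumptions are those of \citet{Nishida}; limits are taken as $N\to\infty$.

\medskip
\noindent{\bf A1.} $h_{S}\to0$ and $Nh_{S}^{|S|}\to\infty$.\\
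{\bf A2.} $h_{j}\to0$ and $Nh_{j}\to\infty$ for each $j\in\bar S$.\\
{\bf A3.} A constant $M\ge1$ bounds $f$ and every marginal density of $f$. Each $f_{I}$, $I\in\cP$, is positive and of class $C^{2}$, with second-order derivatives in $L^{2}$.\\
{\bf A4.} Each $K_{I}$ is bounded, with $\int(1+|\bt|^{2})|K_{I}(\bt)|d\bt<\infty$, $\int K_{I}(\bt)d\bt=1$ and $\int\bt K_{I}(\bt)d\bt=\mathbf{0}$.\\
{\bf A5.} $h_{S}^{|S|}/h_{j}\to0$ for each $j\in\bar S$.

\medskip
With $\mu_{2,j}(K_{I})=\int t_{j}^{2}K_{I}(\bt)d\bt$ and $\beta_{I}=\frac12\sum_{j\in I}\mu_{2,j}(K_{I})\,\partial^{2}f_{I}/\partial x_{j}^{2}$, Nishida's leading bias and variance terms take the form
\[
LB=\sum_{I}h_{I}^{2}\beta_{I}\prod_{J\ne I}f_{J},\qquad
LV=q_{S}^{2}\sum_{I}\frac{R(K_{I})}{Nh_{I}^{|I|}f_{I}}=\sum_{I}\frac{R(K_{I})f_{I}}{Nh_{I}^{|I|}}\prod_{J\ne I}f_{J}^{2}.
\]
The dependence among the factors enters Theorems~\ref{T.mean}--\ref{T.normal} only through the following lemma.

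\begin{Lemma}\label{L}
Assume {\bf A1--4}. For fixed integers $p_{I}\ge0$, uniformly in $\x$,
\[
E\Bigl[\prod_{I}\hf_{I}^{\,p_{I}}\Bigr]=\prod_{I}E\bigl[\hf_{I}^{\,p_{I}}\bigr]+O\Bigl(\frac1N\Bigr).
\]
\end{Lemma}

\begin{Theorem}\label{T.mean}
Assume {\bf A1--4}. At each $\x$,
\[
E[\hq(\x)]=q_{S}(\x)+LB(\x)+o\Bigl(\sum_{I}h_{I}^{2}\Bigr)+O\Bigl(\frac1N\Bigr).
\]
\end{Theorem}

\begin{Theorem}\label{T.var}
Assume {\bf A1--4}. At each $\x$,
\[
\Var[\hq(\x)]=LV(\x)+o(W_{V}).
\]
\end{Theorem}

\begin{Theorem}[Main theorem]\label{T.main}
Assume {\bf A1--4}, and let
\[
\AMISE=\int_{\mathbb{R}^{d}}(q_{S}-f+LB)^{2}d\x+\int_{\mathbb{R}^{d}}LV\,d\x.
\]
For every fixed $0<\varepsilon<1$,
\begin{equation}\label{bounds}
(1-\varepsilon)\cE(f,q_{S})-O(W_{B})\le\AMISE\le(1+\varepsilon)\cE(f,q_{S})+O(W_{N}).
\end{equation}
For the bandwidths minimizing $W_{N}$, and for any bandwidths of the same orders,
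\[
W_{B},\,W_{N}=O\Bigl(N^{-\frac{4}{|S|+4}}+|\bar S|N^{-\frac45}\Bigr).
\]
\end{Theorem}

\begin{Remark}\upshape
The order in Lemma~\ref{L} cannot be improved. For $I\ne J$, the quantity $N\,\mathrm{Cov}(\hf_{I},\hf_{J})=\mathrm{Cov}(Y_{1I},Y_{1J})$ converges to $f_{I\cup J}-f_{I}f_{J}$ wherever $f_{I\cup J}$ is continuous.
\end{Remark}

\begin{Theorem}\label{T.normal}
Assume {\bf A1--5} and $|S|>1$, and put $\mathrm{Bias}(\hq)=E[\hq]-q_{S}$. At each $\x$,
\[
\sqrt{Nh_{S}^{|S|}}\bigl(\hq-q_{S}-\mathrm{Bias}(\hq)\bigr)\xrightarrow{d}\mathcal{N}\Bigl(0,\ R(K_{S})f_{S}\prod_{j\in\bar S}f_{j}^{2}\Bigr).
\]
\end{Theorem}

Since Theorems~\ref{T.mean} and~\ref{T.var} are pointwise, \eqref{bounds} does not by itself bound the exact error $\MISE(\hq)=E\int(\hq-f)^{2}d\x$. The next result does so. It is not in \citet{Nishida}, and the preceding theorems do not depend on it.

\begin{Theorem}\label{T.exact}
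Assume {\bf A1--4}. Let $\widetilde q_{S}$ be defined like $\hq$, but with an independent sample of size $N$ for each factor. Then $\MISE(\hq)=\MISE(\widetilde q_{S})+O(1/N)$, and \eqref{bounds} holds with $\MISE(\hq)$ in place of the AMISE.
\end{Theorem}

\section{Discussion}\label{discussion}

This study reduces the theory of SVS to the case of independent factors. The proof needs no enumeration of coinciding sample indices, no separate covariance estimates and no higher-moment bounds for a remainder. Theorem~\ref{T.exact} also shows that neglecting the dependence among the factors, as \citet{Nishida} does when calibrating the Type~AR1 experiment, changes the MISE by only $O(1/N)$.

The ingredients are classical. Comparing two products factor by factor in a normed algebra is the device that \citet{LeCam} uses for Poisson approximation. A relative of Lemma~\ref{L}, for powers of a uniform-kernel estimator at two separated points, is derived from the multinomial distribution by \citet{Sricharan}. The variance formula for a product of independent variables is found in \citet{Goodman}, and \citet{Miroshnikov} apply it to KDEs. The facts about a single KDE are standard \citep{Parzen,Wand}, and we include their proofs. The last step of Theorem~\ref{T.main}, Young's inequality, is the same as in \citet{Nishida}. Our contribution is the reduction that makes the independent-sample calculation available for SVS.

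Like the original results, ours concern fixed $d$, $S$ and $\tau_{j}$ and non-random bandwidths. They do not cover the selection of $S$, $\tau_{j}$ or the bandwidths from the data.

\section*{Appendix}

We write $Y_{I}=Y_{1I}$, $m_{I}=E[\hf_{I}]$ and $v_{I}=\Var[\hf_{I}]$.

\subsection*{Proof of Lemma~\ref{L}}

We work with power series in variables $z_{I}$, $I\in\cP$, and take expectations coefficient by coefficient. Let $\|\cdot\|$ be the sum of the absolute values of the coefficients, so that $\|FG\|\le\|F\|\,\|G\|$. Put $Z_{I}=\exp(z_{I}Y_{I}/N)-1$. For large $N$ we have $|Y_{I}|/N\le\|K_{I}\|_{\infty}/(Nh_{I}^{|I|})\le1$, and hence $\|Z_{I}\|=e^{|Y_{I}|/N}-1\le2|Y_{I}|/N$.

Let $\cA\subseteq\cP$. The blocks in $\cA$ are disjoint and their joint density is at most $M$, so
\begin{equation}\label{disjoint}
E\prod_{I\in\cA}|Y_{I}|\le M\prod_{I\in\cA}\|K_{I}\|_{1}.
\end{equation}
Therefore, uniformly in $\x$,
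\begin{equation}\label{small}
\Bigl\|E\prod_{I\in\cA}Z_{I}\Bigr\|=O(N^{-|\cA|}).
\end{equation}
Now multiply out
\[
U=E\prod_{I}(1+Z_{I})\qquad\text{and}\qquad V=\prod_{I}(1+EZ_{I}).
\]
By \eqref{small}, both are within $O(N^{-2})$ of $1+\sum_{I}EZ_{I}$, and both have norm at most $1+C/N$ for a constant $C$. Factoring $U^{N}-V^{N}$ gives
\[
\|U^{N}-V^{N}\|\le N(1+C/N)^{N-1}\|U-V\|=O(1/N).
\]
Since the observations are i.i.d.,
\[
U^{N}=E\exp\Bigl(\sum_{I}z_{I}\hf_{I}\Bigr),\qquad V^{N}=\prod_{I}E\exp\bigl(z_{I}\hf_{I}\bigr).
\]
Comparing the coefficients of $\prod_{I}z_{I}^{p_{I}}/p_{I}!$ proves the lemma.\hfill$\Box$

\subsection*{Proof of Theorem~\ref{T.mean}}

In $m_{I}=\int K_{I}(\bt)f_{I}(\x_{I}-h_{I}\bt)d\bt$, expand $f_{I}$ to second order about $\x_{I}$. The linear and mixed quadratic terms integrate to zero, because $K_{I}$ is a product of univariate kernels with mean zero. The Taylor remainder divided by $|h_{I}\bt|^{2}$ tends to zero as $h_{I}\bt\to\mathbf{0}$, and it is bounded because $f_{I}$ is bounded. Dominated convergence gives $m_{I}=f_{I}+h_{I}^{2}\beta_{I}+o(h_{I}^{2})$. By Lemma~\ref{L} with all $p_{I}=1$,
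\[
E[\hq]=\prod_{I}\bigl(f_{I}+h_{I}^{2}\beta_{I}+o(h_{I}^{2})\bigr)+O(1/N),
\]
and multiplying out gives the result.\hfill$\Box$

\subsection*{Proof of Theorem~\ref{T.var}}

Again by dominated convergence,
\begin{equation}\label{vI}
v_{I}=\frac{1}{Nh_{I}^{|I|}}\int K_{I}(\bt)^{2}f_{I}(\x_{I}-h_{I}\bt)d\bt-\frac{m_{I}^{2}}{N}=\frac{R(K_{I})f_{I}+o(1)}{Nh_{I}^{|I|}}.
\end{equation}
Lemma~\ref{L}, with all $p_{I}=2$ and then with all $p_{I}=1$, yields
\[
\Var[\hq]=\prod_{I}(m_{I}^{2}+v_{I})-\prod_{I}m_{I}^{2}+O\Bigl(\frac1N\Bigr)=\sum_{I}v_{I}\prod_{J\ne I}m_{J}^{2}+O\Bigl(W_{V}^{2}+\frac1N\Bigr).
\]
This is $LV+o(W_{V})$, since $m_{J}\to f_{J}$, $W_{V}\to0$ and $NW_{V}\to\infty$.\hfill$\Box$

\subsection*{Proof of Theorem~\ref{T.main}}

By {\bf A3}, the functions $f$, $f_{I}$ and $\beta_{I}$ are square-integrable. Integrating block by block,
\begin{equation}\label{integrals}
\begin{split}
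R(LB)&\le|\cP|\sum_{I}h_{I}^{4}R(\beta_{I})\prod_{J\ne I}R(f_{J})=O(W_{B}),\\
\int LV\,d\x&=\sum_{I}\frac{R(K_{I})}{Nh_{I}^{|I|}}\prod_{J\ne I}R(f_{J})\asymp W_{V}.
\end{split}
\end{equation}
For any $g\in L^{2}$, Young's inequality $2|ab|\le\varepsilon a^{2}+b^{2}/\varepsilon$ gives
\begin{equation}\label{young}
\bigl|R(q_{S}-f+g)-\cE(f,q_{S})\bigr|\le\varepsilon\,\cE(f,q_{S})+(1+1/\varepsilon)R(g).
\end{equation}
Taking $g=LB$ and using \eqref{integrals} proves \eqref{bounds}. Finally, the part $h_{I}^{4}+1/(Nh_{I}^{|I|})$ of $W_{N}$ is minimized at $h_{I}=(|I|/(4N))^{1/(|I|+4)}$. For any $h_{I}$ of this order it is $O(N^{-4/(|I|+4)})$. Summing over $I$ and using $W_{B}\le W_{N}$ gives the stated rate.\hfill$\Box$

\subsection*{Proof of Theorem~\ref{T.normal}}

Put $c=\prod_{j\in\bar S}m_{j}$, which tends to $\prod_{j\in\bar S}f_{j}$. Expanding the square and applying Lemma~\ref{L} to each term,
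\[
E\bigl[(\hq-c\hf_{S})^{2}\bigr]=(m_{S}^{2}+v_{S})\Bigl[\prod_{j\in\bar S}(m_{j}^{2}+v_{j})-c^{2}\Bigr]+O\Bigl(\frac1N\Bigr)=O\Bigl(\frac1N+\sum_{j\in\bar S}\frac{1}{Nh_{j}}\Bigr).
\]
Thus $Nh_{S}^{|S|}\Var[\hq-c\hf_{S}]\to0$ by {\bf A1} and {\bf A5}, and so
\[
\sqrt{Nh_{S}^{|S|}}\,(\hq-E[\hq])=c\,T_{N}+o_{p}(1),\qquad T_{N}=\sqrt{Nh_{S}^{|S|}}\,(\hf_{S}-m_{S}).
\]
Here $T_{N}$ is a sum of $N$ independent centered variables, each bounded in absolute value by $2\|K_{S}\|_{\infty}(Nh_{S}^{|S|})^{-1/2}\to0$, and $\Var[T_{N}]\to R(K_{S})f_{S}$ by \eqref{vI}. Lindeberg's central limit theorem gives $T_{N}\xrightarrow{d}\mathcal{N}(0,R(K_{S})f_{S})$, and Slutsky's theorem gives the result.\hfill$\Box$

\subsection*{Proof of Theorem~\ref{T.exact}}

We repeat the proof of Lemma~\ref{L} with a stronger norm. In every series there, the coefficient of $\prod_{I}z_{I}^{p_{I}}$ is a function of only those $\x_{I}$ with $p_{I}\ge1$. For a function $g$ of the blocks in $\cA$, let $[g]$ be the largest value obtained by integrating $|g|$ over some of these blocks (possibly none or all) and taking the supremum over the others. If $g'$ is a function of the blocks in $\cA'$, and $gg'$ is regarded as a function of those in $\cA\cup\cA'$, then $[gg']\le[g][g']$. To see this, integrate first over the chosen blocks outside $\cA$, which occur only in $g'$, and then over the chosen blocks in $\cA$. Hence the sum of $[\,\cdot\,]$ over all coefficients is again a submultiplicative norm.

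The coefficients of $E\prod_{I\in\cA}Z_{I}$ vanish unless $\{I:p_{I}\ge1\}=\cA$. Since $|Y_{I}|\le N$, they are then bounded in absolute value by $N^{-|\cA|}E\prod_{I\in\cA}(|Y_{I}|/p_{I}!)$. Moreover, \eqref{disjoint} and $\int|Y_{I}|d\x_{I}=\|K_{I}\|_{1}$ give $[E\prod_{I\in\cA}|Y_{I}|]\le M\prod_{I\in\cA}\|K_{I}\|_{1}$. Thus \eqref{small} holds in the new norm, and the rest of that proof is unchanged. When all $p_{I}\ge1$, the error in Lemma~\ref{L} is therefore $O(1/N)$ in $L^{1}(\mathbb{R}^{d})$ as well. The first assertion follows, because $\MISE(\hq)=\int(E[\hq^{\,2}]-2fE[\hq]+f^{2})d\x$ and $f$ is bounded.

For the second assertion, put $m=\prod_{I}m_{I}$. By independence,
\[
\MISE(\widetilde q_{S})=R(m-f)+\prod_{I}\Bigl(R(m_{I})+\int v_{I}\,d\x_{I}\Bigr)-\prod_{I}R(m_{I}).
\]
Taylor's formula with integral remainder and Minkowski's inequality give
\[
R(m_{I}-f_{I})^{1/2}\le\frac{h_{I}^{2}}{2}\sum_{j,l\in I}R\Bigl(\frac{\partial^{2}f_{I}}{\partial x_{j}\partial x_{l}}\Bigr)^{1/2}\int|t_{j}t_{l}K_{I}(\bt)|d\bt=O(h_{I}^{2}),
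\]
so $R(m_{I})\to R(f_{I})$ and $R(m-q_{S})=O(W_{B})$. The first equality in \eqref{vI} gives $\int v_{I}\,d\x_{I}=R(K_{I})/(Nh_{I}^{|I|})-R(m_{I})/N$. With \eqref{integrals} and $1/N=o(W_{V})$, we obtain
\[
\MISE(\hq)=R(m-f)+(1+o(1))\int LV\,d\x.
\]
Applying \eqref{young} with $g=m-q_{S}$ proves both bounds.\hfill$\Box$

\end{document}
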